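# Which Voltage Objectives Can Be Learned Locally? Uniqueness of Trajectory Convolution and a Regret Dichotomy on Linearized Feeders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Volt/VAR controllers run without communication, but the best gain at each bus depends on the whole feeder. Dong and Cui found one system-level objective whose gradient each bus can obtain by convolving its own voltage trajectory with itself. They left open other objectives and convergence to the global optimum. We address both questions in the linearized model. First, on any feeder that is long relative to the observation window, every smooth, model-free local gradient formula is a weighted self-convolution, up to separable terms. Second, we consider i.i.d. Gaussian load increments, a stabilizing box of gains, and strongly convex steady-state objectives that combine the cost of Dong and Cui with an arbitrary smooth cost at each bus. For one explicit family, which contains their objective, the minimax regret per bus without communication is $O(\log^2T)$, and this is tight for networks of at least $\log T$ buses. For every other bus cost, including squared deviation and violation probability, it is $\sqrt T$ up to logarithmic factors. A centralized learner has regret $O(\log T)$ in both cases at fixed network size. The lower bounds are worst-case over feeders and allow probing and signalling through the grid.

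## I. Introduction

Inverters adjust reactive power quickly enough to counter the voltage fluctuations caused by distributed generation and volatile loads. Most of them have no dependable link to one another, so they run local Volt/VAR laws. The equilibria and stability of these laws are well understood [2]–[4], as are some specifications that they cannot meet without communication [5].

Tuning such a law locally is harder than executing it locally, because each gain affects every voltage. Existing methods train on local costs [6] or estimate the global cost by consensus [7]. In decentralized linear-quadratic control, regret of order $\sqrt T$ is attainable under partially nested information [8]. Without communication, sublinear regret can be impossible [9]. For centralized learners, the boundary between logarithmic and square-root regret is governed by identifiability in closed loop [10]–[12].

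Dong and Cui [1] recently showed that voltage control has additional structure. For the cost $\sum_t v_t^\top X^{-1}v_t$, the derivative with respect to one gain is a self-convolution of the voltage at that bus. They proved bounds on the voltages and on the average squared gain increments of the resulting algorithm. They left open whether other measures of deviation, or economic costs, admit local update directions, and whether the global optimum can be reached.

This paper shows that the objectives with a convolution formula are exactly the ones that are cheap to learn, in two senses.

1. In the disturbance-free setting of [1], on sufficiently long feeders, we classify all objectives with a smooth local gradient formula (Theorem 1). No quadratic or additive form is assumed.
2. Under i.i.d. Gaussian load increments and strong convexity, we determine the minimax regret over all communication-free learners, up to logarithmic factors, for every smooth bus cost (Theorem 2). Per bus, it is of order $\log^2T$ on large networks if the objective has a convolution formula, and about $\sqrt T$ if it does not.

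The steady-state objective of [1] is automatically strongly convex, so its global minimizer over the admissible gains can be learned passively. Replacing $v^\top X^{-1}v$ by $\|v\|^2$ raises the worst-case regret from polylogarithmic to polynomial.

Several tools are borrowed. The self-adjoint identity is from [1], and convexity of variance costs in symmetric systems appears in [13], [14]. The upper bounds use a flat-top spectral estimate [15], time-reversed replay from physical backpropagation [16], [17], and standard stochastic gradient analysis [18]. A coupling that shrinks with the horizon is used in the lower bound of [10], and the van Trees inequality [19] is used in [11]. The extra logarithm is the one familiar from estimating an analytic spectral density [20]. To our knowledge, the classification, the dichotomy and the two lower bounds are new.

**Notation.** Subscripts $t$ and $i$ index time and buses, and $\partial_i=\partial/\partial k_i$. Norms are Euclidean or spectral unless marked. The entrywise product is $\circ$, and we use Schur's inequality $\|A\circ B\|\le\|A\|\|B\|$. The positive constants $c,C$ may change between lines and depend only on the quantities $\alpha,\Phi,\kappa,\mu$ defined below.

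## II. Network Model and Learning Problem

### A. Model

Consider a radial feeder with $N$ inverter buses. Junctions without inverters are allowed. Let $X_{ij}$ be the total reactance shared by the paths from the slack bus to $i$ and to $j$, so that $X=X^\top\succ0$. Under LinDistFlow, the voltage deviations satisfy
$$v_{t+1}=v_t+X(q_{t+1}-q_t)+w_t,$$
where $q_t$ is the controlled reactive power and $w_t$ is the effect of load changes.

### B. Local Volt/VAR Feedback

The incremental law $q_{t+1}=q_t-Kv_t$, with $K=\operatorname{Diag}(k)$, has transition matrix $A=I-XK$. It is stabilizing exactly when $0\prec K\prec2X^{-1}$. As observed in [1],
$$(A^m)^\top X^{-1}=X^{-1}A^m,\qquad\text{equivalently}\qquad A^mX=(A^mX)^\top. \tag{1}$$
Gains are chosen from a box $\mathcal D=\prod_i\mathcal D_i$ of closed intervals.

**Assumption 1.** The vectors $v_0,w_0,w_1,\dots$ are independent centered Gaussians, and $\operatorname{Cov}(w_t)=W$. For some $\kappa\ge2$ and all $k\in\mathcal D$,
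$$\kappa^{-1}I\preceq X,\,W,\,K\preceq\kappa I,\qquad K\preceq(2-\kappa^{-1})X^{-1},\qquad \operatorname{Cov}(v_0)\preceq\kappa I.$$

The symmetric matrix $X^{-1/2}AX^{1/2}$ then has norm at most $\rho:=1-\kappa^{-2}$. Hence any admissible transition matrices satisfy
$$\|A_m\cdots A_1\|\le\kappa\rho^m. \tag{2}$$

### C. System-Level Objectives

Let $\Sigma=\Sigma(k)$ solve $\Sigma=A\Sigma A^\top+W$. Given $\alpha\in\mathbb R$ and a smooth function $\Phi$ on $(0,\infty)^2$, define
$$J(k)=\alpha\operatorname{tr}(X^{-1}\Sigma)+\sum_i\Phi(k_i,\Sigma_{ii})+\sum_ip_i(k_i). \tag{3}$$
The gain penalties are $p_i(k)=\frac{\lambda_i}2(k-\bar k_i)^2$, with $0\le\lambda_i\le\kappa$ and $|\bar k_i|\le\kappa$. The steady-state version of the objective in [1] has $\alpha=1$, $\Phi=0$ and $\bar k=0$.

Stationary voltages are Gaussian, so the mean of a cost of one bus's voltage and control move depends only on its gain $k$ and variance $s$. Squared deviation gives $\Phi=s$, and squared effort gives $k^2s$. Absolute effort gives $k\sqrt{2s/\pi}$, and violation of a limit $\bar v$ gives $\Pr(|\mathcal N(0,s)|>\bar v)$.

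We say that the objective is of **convolution type** if
$$\Phi(k,s)=bks+\phi(k) \tag{4}$$
for a constant $b$ and a function $\phi$. None of the four examples has this form.

**Assumption 2.** For some $\mu>0$, $\nabla^2J\succeq\mu I$ on $\mathcal D$.

A **communication-free learner** chooses, at each bus and time, a gain $k_{t,i}\in\mathcal D_i$ and a probe $\xi_{t,i}\in\mathbb R$. Both are arbitrary measurable functions of $v_{0,i},\dots,v_{t,i}$ and a shared independent random seed $\omega$. The update is $q_{t+1}=q_t-K_tv_t+\xi_t$. The learner knows $N,T,\kappa,\mu,\alpha,\Phi$, the box and the penalties, but not $X$, $W$ or $\operatorname{Cov}(v_0)$.

With $k^*$ the minimizer of $J$ on $\mathcal D$, the regret is
$$\sum_{t=0}^{T-1}\mathbb E\big[J(k_t)-J(k^*)+\|\xi_t\|^2\big]. \tag{5}$$
Thus each gain is charged its steady-state cost and each probe its energy. Let $\mathcal R(N,T)$ be the infimum of (5) over learners, in the worst case over feeders, covariances, boxes and penalties satisfying Assumptions 1 and 2.

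## III. Limits of Decentralized Gain Update

### A. Objectives with Local Gradients

The first theorem concerns the setting of [1], where $v_t=A^tv_0$. It does not use Assumptions 1 and 2.

**Theorem 1.** *Fix $n\ge1$ and a radial topology with an inverter at every nonslack bus, one line leaving the slack bus, and two nonslack buses at least $4n+1$ lines apart. Let $\mathcal J(x,k,v_0)$ be defined for all positive reactances $x$, stabilizing gains $k$ and initial deviations $v_0$, and be differentiable in $k$. Suppose that*
$$\partial_i\mathcal J=F_i(k_i,v_{0,i},\dots,v_{n,i})\quad\text{for all } i,$$
*where $F_i\in C^1((0,\infty)\times\mathbb R^{n+1})$ does not depend on $x$. Then there are constants $\gamma_1,\dots,\gamma_n$, common to all buses, and functions $g_i$ such that*
$$F_i=\sum_{m=1}^n\gamma_m\sum_{s=0}^mv_{s,i}v_{m-s,i}+g_i(k_i,v_{0,i}). \tag{6}$$
*Equivalently, up to a term independent of $k$,*
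$$\mathcal J=-\sum_{m=1}^n\gamma_m\,v_0^\top X^{-1}A^{m+1}v_0+\sum_iG_i(k_i,v_{0,i}),\qquad \partial_iG_i=g_i. \tag{7}$$
*Conversely, every objective (7) has the local gradient (6).*

For example, suppose that $\mathcal J$ is a function of the voltage trajectory alone. The change $(x,k)\to(\tau x,k/\tau)$ preserves the trajectory, so it multiplies $\partial_i\partial_j\mathcal J$ by $\tau^2$. For $i\ne j$, (7) requires the factor $\tau$. Such an objective can therefore have a local gradient only if it does not couple the gains at all.

### B. Minimax Regret

Theorem 1 does not exclude approximate gradients, long windows, or messages encoded in the voltages. The next theorem covers all of these.

**Theorem 2.** *Fix $\alpha$ and $\Phi$, and let $4\le N\le T$.*

*(a) If the objective is of convolution type and $(\alpha,b)\ne(0,0)$, then*
$$cN\min\{N,\log T\}\log T\le\mathcal R(N,T)\le CN\log^2T.$$
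*The upper bound uses neither probes nor a random seed. The lower bound holds even if every bus knows $X$.*

*(b) If the objective is not of convolution type, then*
$$cN\sqrt{T/\log T}\le\mathcal R(N,T)\le CN\sqrt{T\log T}.$$

*The upper bounds hold for all $\kappa$ and $\mu$. The lower bounds hold once $\kappa$, $1/\mu$ and $T$ exceed thresholds depending only on $\alpha$ and $\Phi$.*

In the omitted case $(\alpha,b)=(0,0)$, the objective does not involve the network. The following benchmark shows that the losses in Theorem 2 are due to the lack of communication.

**Proposition 1.** *Under Assumptions 1 and 2, a learner that sees all voltages attains regret at most $C_N\log T$ for every objective (3), where $C_N$ also depends on $N$. If it knows $X$ and the objective is of convolution type, it attains $CN\log T$.*

### C. Algorithm

Let $L=\lceil C_0\log T\rceil$, where $C_0$ is a sufficiently large constant. In particular, $\rho^L\le T^{-10}$.

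**Algorithm 1 (bus $i$).** Start from any $k_i\in\mathcal D_i$. In round $m=1,2,\dots$, hold $k_i$ fixed, compute $d_i$ by the applicable procedure below, and update
$$k_i\leftarrow\Pi_{\mathcal D_i}\Big(k_i-\frac{4d_i}{\mu(m+1)}\Big). \tag{8}$$

*Passive round, for convolution type.*

1. Wait $L$ steps.
2. Let $V_1^\pm$ and $V_2^\pm$ be the sums of $(\pm1)^tv_{t,i}$ over the next two blocks of $L$ steps.
3. Set $\hat S^\pm=V_1^\pm(V_1^\pm+2V_2^\pm)/L$ and
$$d_i=(\tfrac\alpha2+b)\hat S^--\tfrac\alpha2\hat S^++\phi'(k_i)+p_i'(k_i).$$

*Replay round, for other objectives.*

1. Compute $\hat S^\pm$ as in a passive round.
2. Average $v_{t,i}^2$ over $mL$ further steps and clip the result to $[\kappa^{-1},\kappa^5]$, obtaining $\hat s_i$. Set $\hat c_i=\partial_s\Phi(k_i,\hat s_i)$.
3. Wait $L$ steps, then record consecutive voltages $y_{0,i},\dots,y_{L,i}$.
4. Draw a fresh uniform sign $\sigma$ common to all buses. Apply the probes $\sigma\hat c_iy_{L,i},\dots,\sigma\hat c_iy_{1,i}$ in this order, and let $y_i^{\rm end}$ be the next voltage.
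5. Set
$$d_i=\tfrac\alpha2(\hat S^--\hat S^+)-2\sigma y_{0,i}y_i^{\rm end}+\partial_k\Phi(k_i,\hat s_i)+p_i'(k_i).$$

## IV. Optimization Analysis

This section proves Theorem 1, the upper bounds of Theorem 2, and Proposition 1. The lower bounds are proved in Section V and the appendices.

### A. Every Local Gradient Is a Convolution

*Proof of Theorem 1.* Fix buses $i,j$ more than $2n$ lines apart. Write $y=(v_{t,i})_{t=0}^n$ and $y'=(v_{t,j})_{t=0}^n$.

We first show that $v_0\mapsto(y,y')$ is onto $\mathbb R^{2n+2}$. The rows $e_i^\top A^s$, $s\le n$, span the same space as the rows $e_i^\top(XK)^s$. Right multiplication by $(XK)^{-n}$ turns the latter into the rows $e_i^\top(K^{-1}X^{-1})^s$, $s\le n$.

The off-diagonal entries of $X^{-1}$ are nonzero exactly on the lines. Hence the $s$-th of these rows vanishes beyond distance $s$ from $i$ and is nonzero at distance $s$. These rows are independent, and their supports are disjoint from those of the corresponding rows for $j$. This proves surjectivity.

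Put $h_m=(A^mX)_{ij}$, which is symmetric in $i,j$ by (1). Differentiating the dynamics gives
$$\partial_jv_{t,i}=-\sum_{s<t}h_{t-1-s}v_{s,j}.$$
Let $F_{i,t}$ be the derivative of $F_i$ in the sample with index $t$. Since $\mathcal J$ is $C^2$ in $k$, equality of its mixed derivatives yields
$$\sum_{t=1}^nh_{t-1}\sum_{s=0}^{n-t}\big[F_{i,t+s}(k_i,y)\,y'_s-F_{j,t+s}(k_j,y')\,y_s\big]=0. \tag{9}$$

Fix any positive $k$ and replace $x$ by $\tau x$. For all small $\tau>0$ the gains are stabilizing, and (9) holds for all $y,y'$. All entries of $X$ are positive, so $h_{t-1}$ is a polynomial in $\tau$ of degree exactly $t$. These polynomials are independent. Each inner sum in (9) therefore vanishes.

Taking $k_j=1$ and $y'=(1,0,\dots,0)$ gives
$$F_{i,t}(k_i,y)=2\sum_{s=0}^{n-t}\gamma^{(i)}_{t+s}\,y_s\quad(1\le t\le n),\qquad 2\gamma_t^{(i)}:=F_{j,t}(1,y').$$
Integration in $y_1,\dots,y_n$ gives (6) with coefficients $\gamma^{(i)}$. The same formula for bus $j$, evaluated at $y'$, shows that $\gamma^{(j)}=\gamma^{(i)}$. Every bus is more than $2n$ lines from one of the two buses in the hypothesis, so all the coefficients agree.

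Finally, (1) gives
$$\partial_i(v_0^\top X^{-1}A^{m+1}v_0)=-\sum_{s=0}^mv_{s,i}v_{m-s,i}.$$
The stabilizing set is convex, so (6) and (7) are equivalent. $\square$

### B. Steady-State Gradients

The stationary autocovariance at bus $i$ is $r_i(\ell)=(A^{|\ell|}\Sigma)_{ii}$. Its spectral density at frequencies $0$ and $\pi$ is
$$S_i^\pm=\sum_{\ell\in\mathbb Z}(\pm1)^\ell r_i(\ell)=\big[(I\mp A)^{-1}W(I\mp A)^{-\top}\big]_{ii}.$$

**Lemma 1.** *Let $U=X^{-1}WX^{-1}$ and $P=(2X^{-1}-K)^{-1}$. For stabilizing gains,*
$$\partial_i\operatorname{tr}(X^{-1}\Sigma)=\tfrac12(S_i^--S_i^+),\qquad \partial_i\operatorname{tr}(K\Sigma)=S_i^-, \tag{10}$$
$$\partial_i\Sigma_{jj}=-2\sum_{\ell\ge0}(A^\ell X)_{ji}(A^{\ell+1}\Sigma)_{ji}. \tag{11}$$
*For objectives of convolution type,*
$$\nabla^2J=(\alpha+2b)\,P\circ(PUP)+\operatorname{Diag}\big(\alpha U_{ii}k_i^{-3}+\phi''(k_i)+\lambda_i\big). \tag{12}$$

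*Proof.* We have $(I-A)^{-1}=K^{-1}X^{-1}$ and $(I+A)^{-1}=PX^{-1}$. Thus $S_i^+=U_{ii}/k_i^2$ and $S_i^-=(PUP)_{ii}$. Using (1), $K=X^{-1}(I-A)$ and $\Sigma=\sum_\ell A^\ell W(A^\ell)^\top$, we obtain
$$\operatorname{tr}(X^{-1}\Sigma)=\operatorname{tr}\big(X^{-1}(I-A^2)^{-1}W\big)=\tfrac12\operatorname{tr}\big((K^{-1}+P)U\big),$$
$$\operatorname{tr}(K\Sigma)=\operatorname{tr}\big(X^{-1}(I+A)^{-1}W\big)=\operatorname{tr}(PU).$$
Differentiating with $\partial_iP=Pe_ie_i^\top P$ proves (10) and (12). Iterating
$$\partial_i\Sigma=A(\partial_i\Sigma)A^\top-Xe_ie_i^\top\Sigma A^\top-A\Sigma e_ie_i^\top X$$
proves (11). $\square$

By the Schur product theorem, $P\circ(PUP)\succeq0$. Hence, for $\alpha=1$ and $\Phi=0$, Assumption 1 implies Assumption 2 with $\mu=\kappa^{-6}$.

### C. Projected Gradient Descent

**Lemma 2.** *Let $k^{(m)}$ follow (8), and let $\beta^{(m)}=\mathbb E[d^{(m)}\mid\text{past before round }m]-\nabla J(k^{(m)})$. Suppose that $\mathbb E\|d^{(m)}\|^2\le CN$ and $\mathbb E\|\beta^{(m)}\|^2\le CN/m$ for $m\le M$. Then $\Delta_m=\mathbb E[J(k^{(m)})-J(k^*)]$ satisfies*
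$$\sum_{m\le M}\Delta_m\le CN(1+\log M),\qquad \sum_{m\le M}m\Delta_m\le CNM.$$

*Proof.* Put $e=k^{(m)}-k^*$ and $D_m=\mathbb E\|e\|^2$. Strong convexity gives $\mathbb E\langle\nabla J(k^{(m)}),e\rangle\ge\Delta_m+\frac\mu2D_m$. Also $|\langle\beta^{(m)},e\rangle|\le\frac\mu4\|e\|^2+\|\beta^{(m)}\|^2/\mu$. Projection is nonexpansive, so expanding the square in (8) yields
$$\Delta_m\le\tfrac\mu8\big[(m-1)D_m-(m+1)D_{m+1}\big]+CN/m.$$
With weights $1$ or $m$, the bracketed terms have a nonpositive sum. $\square$

*Proof of the upper bounds in Theorem 2.* We first remove transients. Let $a_m=(\mathbb E\|v\|^4)^{1/4}$ at the start of round $m$. The numbers $\hat c_i$ are bounded, so (2) and Minkowski's inequality give $a_{m+1}\le C\rho^La_m+C\sqrt N$. For large $C_0$, it follows that $\mathbb E\|v_t\|^4\le CN^2$ at all times.

At the start of a waiting period, draw $v'\sim\mathcal N(0,\Sigma(k))$ conditionally on the past and drive it with the same disturbances. After $t$ steps, this stationary trajectory differs from the actual one by $A^t(v-v')$. Substituting it changes each quadratic statistic in the algorithm by at most $CLN\rho^L\le C/T$ in $L^2$. We may therefore check the hypotheses of Lemma 2 on stationary data.

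On such data, $V_1^\pm$ and $V_2^\pm$ are centered Gaussians of variance at most $CL$. Hence $\mathbb E(\hat S^\pm)^2\le C$. Moreover,
$$\mathbb E\hat S^\pm=\sum_\ell\min\{1,(2-|\ell|/L)_+\}(\pm1)^\ell r_i(\ell)=S_i^\pm+O(\rho^L).$$
By (10), passive rounds satisfy Lemma 2. Each lasts $3L$ steps, so the regret is at most $CNL\log T$. This proves the upper bound in (a).

In a replay round,
$$y^{\rm end}=y^{\rm free}+\sigma\sum_{\ell=0}^{L-1}A^\ell X\operatorname{Diag}(\hat c)\,y_{\ell+1},$$
where $(y_0,y^{\rm free})$ is independent of $\sigma$. Condition on the past before step 3. By (1),
$$\mathbb E[-2\sigma y_{0,i}y_i^{\rm end}]=-2\sum_j\hat c_j\sum_{\ell<L}(A^\ell X)_{ji}(A^{\ell+1}\Sigma)_{ji}.$$
This is $\sum_j\hat c_j\partial_i\Sigma_{jj}$ with the series (11) truncated. By Schur's inequality, the matrix $(\partial_i\Sigma_{jj})_{ij}$ has norm at most $C$, and the omitted tail has norm at most $C\rho^L$.

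By (2), $\Sigma_{ii}\in[\kappa^{-1},\kappa^5]$. Since $\operatorname{Cov}(v_{t,i}^2,v_{t+\ell,i}^2)=2r_i(\ell)^2$, we have $\mathbb E(\hat s_i-\Sigma_{ii})^2\le C/m$. Smoothness of $\Phi$ now gives the bias condition of Lemma 2. Given $\sigma$ as well, $y_0$ and $y^{\rm end}$ are centered Gaussians with covariances of bounded norm, which gives the second-moment condition.

Round $m$ lasts at most $CmL$ steps and has expected probe energy at most $CNL$. There are $M\le1+\sqrt{2T/L}$ rounds. The regret is thus at most $CNLM\le CN\sqrt{T\log T}$. $\square$

*Proof of Proposition 1.* If $X$ is known, each $w_t$ is observed. Then $[(I\mp A)^{-1}w_t]_i^2$ is an unbiased estimate of $S_i^\pm$ with bounded variance. Lemma 2, with rounds of one step, proves the second claim.

For the first claim, hold the gains fixed over epochs of length $2^j$. The sample covariances at lags $0$ and $1$ estimate $(\Sigma,A\Sigma)$ with mean squared error at most $C_N2^{-j}$. Among symmetric pairs $(\hat X,\hat W)$ satisfying Assumption 1, choose one whose covariances fit best. The formulas
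$$A=(A\Sigma)\Sigma^{-1},\qquad X=(I-A)K^{-1},\qquad W=\Sigma-A\Sigma A^\top$$
show that its mean squared error is also at most $C_N2^{-j}$.

In the next epoch, use a minimizer $\hat k$ of the estimated objective $\hat J$. With $e=\sup_{\mathcal D}\|\nabla J-\nabla\hat J\|$,
$$\tfrac\mu2\|\hat k-k^*\|^2\le J(\hat k)-J(k^*)\le e\|\hat k-k^*\|.$$
The expected excess cost per step is therefore at most $2\mathbb Ee^2/\mu\le C_N2^{-j}$. Each of the $O(\log T)$ epochs costs at most $C_N$. $\square$

## V. Case Study: Two Customers on a Shared Line

We now construct two feeders that look almost the same from each bus but have different optimal gains.

Suppose that (4) fails. Then $\partial_s\Phi(k,s)/k$ takes different values $b_1\ne b_2$ at two points $(k_1^0,s_1)$ and $(k_2^0,s_2)$. Put $s_{12}=\frac12\sqrt{s_1s_2}$ and
$$\Sigma^0=\begin{pmatrix}s_1&s_{12}\\s_{12}&s_2\end{pmatrix},\qquad Z=\begin{pmatrix}-\dfrac{k_2^0s_{12}}{k_1^0s_1}&1\\[2mm]1&-\dfrac{k_1^0s_{12}}{k_2^0s_2}\end{pmatrix}.$$
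For small $\epsilon\ge0$, define
$$X_\epsilon=\tfrac12(K^0)^{-1}+\epsilon Z,\qquad A_\epsilon=I-X_\epsilon K^0,\qquad W_\epsilon=\Sigma^0-A_\epsilon\Sigma^0A_\epsilon^\top,$$
and let $v_0\sim\mathcal N(0,\Sigma^0)$. This describes two service lines behind a shared line of reactance $\epsilon$. At the gains $k^0$, the stationary covariance is $\Sigma^0$ for every $\epsilon$.

Take $\mathcal D_i=[k_i^0/2,3k_i^0/2]$. Choose the $\lambda_i$ large enough for uniform strong convexity, and then choose the $\bar k_i$ so that $\nabla J_0(k^0)=0$. Both assumptions hold with fixed $\kappa,\mu$ for all small $\epsilon$.

For $\alpha=0$ and $\Phi=s$, the decoupled cost is already strongly convex and is decreasing in each gain at $k^0$. In that case we can keep $\bar k=0$, as in [1].

By construction, $ZK^0\Sigma^0$ has zero diagonal. Also
$$A_\epsilon^\ell=2^{-\ell}(I-2\ell\epsilon ZK^0)+O\big(\epsilon^2(3/4)^\ell\big).$$
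The local statistics therefore change only at second order:
$$r_i(\ell)=2^{-|\ell|}s_i+O\big(\epsilon^2(3/4)^{|\ell|}\big). \tag{13}$$

The gradient changes at first order. By (10), at $k^0$,
$$\partial_1J_\epsilon=\tfrac\alpha2(S_1^--S_1^+)+b_1(S_1^--s_1)+(b_2-b_1)k_2^0\,\partial_1\Sigma_{22}+\text{const},$$
where the constant does not depend on $\epsilon$. The first two terms change by $O(\epsilon^2)$, by (13). To first order, $(A_\epsilon^\ell X_\epsilon)_{21}=\epsilon2^{-\ell}(1-\ell)$. Thus (11) gives
$$\partial_1\Sigma_{22}=-\epsilon s_{12}\sum_{\ell\ge0}(1-\ell)4^{-\ell}+O(\epsilon^2)=-\tfrac89\epsilon s_{12}+O(\epsilon^2).$$
Consequently,
$$\partial_1J_\epsilon(k^0)=\tfrac89(b_1-b_2)k_2^0s_{12}\,\epsilon+O(\epsilon^2).$$
The full gradient is $O(\epsilon)$, and the Hessian is bounded above and below. The minimizer is therefore interior and satisfies
$$c\epsilon\le\|k^*_\epsilon-k^0\|\le C\epsilon. \tag{14}$$
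Appendix B shows that the buses cannot detect this shift cheaply.

## VI. Conclusion

On sufficiently long linearized feeders, self-convolution is the only smooth local gradient formula, apart from separable terms. Among the strongly convex objectives (3), it also separates polylogarithmic from square-root regret without communication. The objective of Dong and Cui lies on the favorable side, where four running sums per bus attain the optimal order on large networks.

The lower bounds are minimax statements. They use shared reactances of about $T^{-1/4}$ and do not describe every fixed feeder. Regret is measured through steady-state costs. Inverter saturation, temporally correlated load increments and nonlinear power flow remain outside the analysis.

## Appendix

### A. Tools for the Lower Bounds

Fix a learner and gains $k^0\in\mathcal D$. Let $A=I-XK^0$, and let $z$ be the trajectory without learning:
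$$z_0=v_0,\qquad z_{t+1}=Az_t+w_t.$$
Define
$$Q=\mathbb E\sum_{t<T}\big(\|k_t-k^0\|^2+\|\xi_t\|^2\big).$$
The next lemma limits what probing and signalling can add to the information in $(z_{t,i})_t$.

**Lemma 3.** *Let $X$ and a diagonal matrix $\bar X$ both satisfy Assumption 1. There is a process $(y_t)_{t\le T}$ such that each $k_{t,i}$ is a function of $(\omega,y_{0,i},\dots,y_{t,i})$. This function is determined by the learner's rules, $\bar X$ and $k^0$. Moreover, the total variation distance between the laws satisfies*
$$\operatorname{TV}\big((\omega,y),(\omega,z)\big)\le C\|X-\bar X\|\sqrt{N(1+Q)\log T}.$$

*Proof.* Put $\eta_t=\xi_t-(K_t-K^0)v_t$, so that $v_{t+1}=Av_t+X\eta_t+w_t$. With $\bar A=I-\bar XK^0$, define
$$y_t=v_t-\sum_{s<t}\bar A^{t-1-s}\bar X\eta_s.$$
Both $\bar A$ and $\bar X$ are diagonal. By induction, $(\omega,y_{0,i},\dots,y_{t,i})$ determines $v_{t,i}$, $k_{t,i}$ and $\eta_{t,i}$.

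The difference $f_t=y_t-z_t$ equals
$$f_t=\sum_{s<t}\big(A^{t-1-s}X-\bar A^{t-1-s}\bar X\big)\eta_s.$$
Telescoping and (2) give $\|A^mX-\bar A^m\bar X\|\le C(m+1)\rho^m\|X-\bar X\|$. Young's convolution inequality then yields
$$\sum_{t\le T}\|f_t\|^2\le C\|X-\bar X\|^2\sum_{t<T}\|\eta_t\|^2.$$

We have $y_0=z_0$ and
$$y_{t+1}=Ay_t+w_t+(f_{t+1}-Af_t).$$
The last term is determined before $w_t$ is drawn. The chain rule and convexity of relative entropy give
$$\operatorname{KL}\big((\omega,y)\,\|\,(\omega,z)\big)\le\frac\kappa2\,\mathbb E\sum_{t<T}\|f_{t+1}-Af_t\|^2\le C\|X-\bar X\|^2\,\mathbb E\sum_{t<T}\|\eta_t\|^2.$$

Let $\bar w=\max\{\|v_0\|,\|w_0\|,\dots,\|w_{T-1}\|\}$. By (2),
$$\|v_t\|\le C\bar w+C\sum_{s<t}\rho^{t-1-s}\|\xi_s\|.$$
Gaussian tails give $\mathbb E(\bar w^2-CN\log T)_+\le1/T$. Since $\|K_t-K^0\|\le\min\{\kappa,\|k_t-k^0\|\}$, it follows that
$$\mathbb E\sum_{t<T}\|\eta_t\|^2\le CN(1+Q)\log T.$$
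Pinsker's inequality completes the proof. $\square$

We also need two Gaussian estimates. If $z$ is stationary, the spectral density of $z_{t,i}$ is at least $\kappa^{-1}(1+\kappa)^{-2}$. The covariance matrix $\Gamma$ of $t$ consecutive samples therefore satisfies $\Gamma\succeq cI$.

For two such sequences, the sum of the two relative entropies is $\frac12\operatorname{tr}[\Gamma^{-1}(\Gamma-\tilde\Gamma)\tilde\Gamma^{-1}(\Gamma-\tilde\Gamma)]$. For a smooth family, the Fisher information is $\mathcal I_t=\frac12\operatorname{tr}[(\Gamma^{-1}\partial_\theta\Gamma)^2]$. Bounding both by Frobenius norms gives
$$\operatorname{KL}\le Ct\sum_\ell\big(r_i(\ell)-\tilde r_i(\ell)\big)^2,\qquad \mathcal I_t\le Ct\sum_\ell\big(\partial_\theta r_i(\ell)\big)^2. \tag{15}$$

Finally, hard instances can be replicated. Attach copies to the slack bus separately, with independent disturbances. They do not interact, a learner restricts to a learner on each copy, and regrets add. The worst parameter can be chosen separately in each copy. Leftover buses are attached directly to the slack bus with admissible parameters and contribute nonnegative regret.

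### B. Proof of the Lower Bound in Theorem 2(b)

Use the instances $0$ and $\epsilon$ of Section V, with $\epsilon^2=c_1/\sqrt{T\log T}$. By (14), some bus $i$ has
$$d:=|k^*_{\epsilon,i}-k_i^0|\in[c\epsilon,C\epsilon].$$
Suppose that a learner has regret at most $\mu Td^2/32$ on both instances. Strong convexity then gives $Q\le C\epsilon^2T$ on both.

Consider the event
$$E=\Big\{\sum_{t<T}(k_{t,i}-k_i^0)^2\le Td^2/4\Big\}.$$
On $E$, the triangle inequality gives $\sum_t(k_{t,i}-k^*_{\epsilon,i})^2\ge Td^2/4$. Strong convexity and Markov's inequality thus imply $\Pr_0(E)\ge3/4$ and $\Pr_\epsilon(E)\le1/4$.

Apply Lemma 3 with $\bar X=X_0$. The event $E$ is the same function of $(\omega,(y_{t,i})_t)$ in both instances. By that lemma, (13) and (15),
$$\tfrac12\le\Pr\nolimits_0(E)-\Pr\nolimits_\epsilon(E)\le C\epsilon\sqrt{(1+\epsilon^2T)\log T}+C\epsilon^2\sqrt T.$$
The right side is $Cc_1+o(1)$. For small $c_1$ and large $T$, this is a contradiction.

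One of the two instances therefore has regret at least $c\epsilon^2T$, which is of order $\sqrt{T/\log T}$. Taking $\lfloor N/2\rfloor$ copies finishes the proof. $\square$

### C. Proof of the Lower Bound in Theorem 2(a)

By (10), the gradient depends on the local spectrum at two frequencies. We hide a parameter in a narrow peak at one of them.

Let $n$ be the largest even integer not exceeding $\min\{N/2,c_0\log T\}$. The constant $c_0$ is small enough that each of the finitely many factors $C^n$ below is at most $T^{0.01}$. Set
$$\epsilon=T^{-1/4},\qquad\delta=T^{-0.45}.$$
It suffices to prove regret at least $cn^2\log T$ on $2n$ buses, since $\lfloor N/(2n)\rfloor$ copies then give $cNn\log T$.

**Step 1: a narrow peak.** Let $a_j=\frac14+\frac j{4n}$ for $j\le n$, and $a_i=\frac12$ for $n<i\le2n$. Put $\zeta_0=1$ if $\alpha\ne0$, and $\zeta_0=-1$ otherwise. Define
$$B(\zeta)=\prod_{j\le n}\frac{\zeta-a_j}{1-a_j\zeta},\qquad \psi(\zeta)=\frac{1-B(\zeta)}{n(1-\zeta_0\zeta)}.$$
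Since $n$ is even, $B(\pm1)=1$. On the unit circle, $|B|=1$ and
$$|B'|=\sum_{j\le n}\frac{1-a_j^2}{|1-a_j\zeta|^2}\in[n/3,3n].$$
Hence $|\psi(\zeta)|\le C\min\{1,1/(n|\zeta-\zeta_0|)\}$ there, and
$$\tfrac13\le|\psi(\zeta_0)|\le3,\qquad\psi(-\zeta_0)=0,\qquad\int_{|\zeta|=1}|\psi|^2\,|d\zeta|\le C/n. \tag{16}$$

The function $\psi$ is strictly proper, with simple poles at the points $1/a_j$. Thus $\psi(\zeta)=\sum_{j\le n}\nu_j/(1-a_j\zeta)$ for real $\nu_j$. Evaluating residues gives
$$|\nu_j|\le C\prod_{l\le n,\ l\ne j}|a_j-a_l|^{-1}=\frac{C(4n)^{n-1}}{(j-1)!\,(n-j)!}\le C^n.$$

**Step 2: the instances.** Take $\mathcal D=[1/2,3/2]^{2n}$, $k^0=\mathbf 1$, and
$$\bar X=\operatorname{Diag}(1-a_i),\qquad X=\bar X+\epsilon\mathbf 1\mathbf 1^\top,\qquad A=I-X.$$
These are $2n$ service lines behind one shared line.

Let $H_{ij}=H_{ji}=-\nu_j/\epsilon$ for $j\le n<i$, with all other entries zero. For $|\theta|\le\delta$, set
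$$\Sigma_\theta=I+\theta H,\qquad W_\theta=\Sigma_\theta-A\Sigma_\theta A,\qquad v_0\sim\mathcal N(0,\Sigma_\theta).$$
Since $\|\theta H\|\le C^nT^{-0.2}$, Assumption 1 holds for large $T$.

By (12) and Schur's inequality, sufficiently large constants $\lambda_i$ give $\mu I\preceq\nabla^2J_\theta\preceq CI$. Choose the $\bar k_i$ so that $\nabla J_0(\mathbf 1)=0$. Neither $X$ nor the penalties depend on $\theta$, so they may be revealed to the learner.

For the objective of [1], we can instead take $\bar k=0$ and $\lambda_i=2[A(I-A^2)^{-1}]_{ii}>0$.

**Step 3: local statistics and optimal gains.** For $i\ne j$, the Sherman–Morrison formula gives
$$[(I-\zeta A)^{-1}]_{ij}=\frac{-\epsilon\zeta\chi(\zeta)}{(1-a_i\zeta)(1-a_j\zeta)},\qquad \chi(\zeta)=\Big(1+\sum_{l\le2n}\frac{\epsilon\zeta}{1-a_l\zeta}\Big)^{-1}.$$
On the closed unit disc, $\chi=1+O(n\epsilon)$.

At the gains $\mathbf 1$, $\partial_\theta r_i(\ell)=(A^{|\ell|}H)_{ii}$. Its generating function $R_i(\zeta)=\sum_{\ell\ge0}\zeta^\ell\partial_\theta r_i(\ell)$ satisfies $R_i(0)=0$ and $|R_i|\le C^n$ on that disc, for every bus. For $i>n$,
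$$R_i(\zeta)=\frac{\zeta\chi(\zeta)}{1-a_i\zeta}\,\psi(\zeta).$$
Parseval's identity, (15) and (16) show that $t$ samples of $z$ at such a bus have Fisher information
$$\mathcal I_t\le Ct/n. \tag{17}$$

By (10), $\nabla J_\theta(\mathbf 1)=\theta g$, where
$$g_i=(\alpha+2b)R_i(-1)-\alpha R_i(1).$$
Thus $\|g\|\le C^n$. By (16) and the choice of $\zeta_0$, we also have $c\le|g_i|\le C$ for $i>n$. Strong convexity gives $\|k^*_\theta-\mathbf 1\|\le C^n\delta$, so the minimizer is interior.

The Hessian (12) is Lipschitz in $(X,W,K)$. At $(\bar X,\operatorname{Diag}(1-a_i^2),I)$ it is a diagonal matrix $\operatorname{Diag}(h)$, with $c\le h_i\le C$. On the segment from $\mathbf 1$ to $k^*_\theta$, it differs from this matrix by at most $C^nT^{-0.2}$. The equation $\nabla J_\theta(k_\theta^*)=0$ therefore gives
$$k^*_{\theta,i}=1-\theta g_i/h_i+O(C^nT^{-0.65}). \tag{18}$$

**Step 4: regret.** If the regret exceeds $T^{0.1}$ for some $\theta$, we are done. Otherwise, strong convexity and $\delta^2T=T^{0.1}$ give $Q\le C^nT^{0.1}$ for all $\theta$. Lemma 3 then gives total variation distance at most $C^nT^{-0.2}$.

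Give $\theta$ the prior density $\delta^{-1}\cos^2(\pi\theta/(2\delta))$ on $[-\delta,\delta]$. Its Fisher information is $\pi^2/\delta^2$. The van Trees inequality [19] states that any estimator has Bayes mean squared error at least $(\mathbb E\mathcal I+\pi^2/\delta^2)^{-1}$, where $\mathcal I$ is the Fisher information of its data.

Fix $i>n$ and define
$$\hat\theta_t=\Pi_{[-\delta,\delta]}\big(h_i(1-k_{t,i})/g_i\big).$$
By Lemma 3, this is a function of $(\omega,y_{0,i},\dots,y_{t,i})$, and the function does not depend on $\theta$. The loss $\sum_{t<T}(\hat\theta_t-\theta)^2$ is at most $4T^{0.1}$. Replacing $y$ by $z$ therefore changes its mean by at most $C^nT^{-0.1}\le1$. By (17),
$$\mathbb E\sum_{t<T}(\hat\theta_t-\theta)^2\ge\sum_{t=1}^T\frac1{Ct/n+\pi^2T^{0.9}}-1\ge cn\log T.$$
The last inequality keeps only the terms with $t\ge nT^{0.9}$.

By (18), the left side is at most
$$C\,\mathbb E\sum_{t<T}(k_{t,i}-k^*_{\theta,i})^2+C^nT^{-0.3}.$$
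Summing over the $n$ buses $i>n$ and using strong convexity gives Bayes regret at least $cn^2\log T$. Some value of $\theta$ has at least this regret, which completes the proof. $\square$
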